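# Limits of ranking species through nestedness maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

The species of a bipartite network can be ranked by minimizing the sum, over all links, of the link weight times the ranks of its two endpoints. Mariani, Mazzilli, Patelli and Morone introduced this form of the nestedness maximization problem (NMP) and attacked it with mean field equations, without a guarantee on the result. Here we show that a linear program followed by sorting comes within a factor $16/\pi^2+\varepsilon\approx1.62$ of the minimum on every network with nonnegative weights. Finding the exact minimum is NP-hard, even for binary networks. For $k$-body interactions with $k$ fixed, the same method achieves $(e/2)^k+\varepsilon$. We prove that this exponential rate is optimal: unless P = NP, the best polynomial-time ratio is $(e/2)^{k-o(k)}$ as $k\to\infty$. Finally, every solution of the bipartite mean field equations has energy at most $1/(\pi-3)\approx7.06$ times the minimum, up to an additive term that vanishes at zero temperature. On weighted networks this constant cannot be improved.

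## I. Introduction

Many ecological and economic systems are nested: the partners of specialists tend to be partners of generalists as well. The pattern occurs in island biotas [2], in pollination networks [3] and in world trade [4]. It becomes visible only when the rows and columns of the adjacency matrix are suitably ordered, so measuring it and ranking the nodes are two sides of one optimization problem.

Mariani et al. [1] gave this problem an explicit energy and recognized it as a Quadratic Assignment Problem (QAP). They derived mean field equations whose solutions perform well on empirical networks, and they proposed an extension to higher-order interactions. Three questions remained. First, the NP-hardness of the general QAP says nothing about this special case. Second, the method was compared with other heuristics, so its distance from the optimum was unknown. Third, bounds for the mean field algorithm were left to future work.

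Here we address all three. Our main result determines the exponential rate of the best achievable approximation ratio: unless P = NP, each additional layer of the network costs, asymptotically, a factor $e/2$. This is the ratio between the arithmetic and geometric means of a uniform rank. For bipartite networks we obtain the ratio $16/\pi^2+\varepsilon$, prove NP-hardness, and find the exact worst case of the mean field solutions at low temperature. Earlier work and all proofs are in the Supplementary Information.

## II. Problem formulation

A network of order $k\ge2$ has $k$ layers, with $N_1,\dots,N_k$ nodes. It is given by the full array of its nonnegative rational weights $A_{i_1\dots i_k}$, whose sum we denote by $\|A\|>0$. It is *binary* if all weights are 0 or 1. For vectors $x^1,\dots,x^k$, one per layer, the energy is

$$E(x^1,\dots,x^k)=\sum_{i_1,\dots,i_k}A_{i_1\dots i_k}\,x^1_{i_1}\cdots x^k_{i_k}.\tag{1}$$

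A *ranking* of layer $\ell$ is a permutation of $(1,\dots,N_\ell)$. The NMP asks for the minimum $E^*$ of Eq. (1) over rankings. For $k=2$ we write $N,M$ for the sizes and $r,c$ for the rankings, and recover the energy $\sum_{i,a}A_{ia}r_ic_a$ of Ref. [1].

An algorithm has *ratio* $\gamma$ if it always returns rankings of energy at most $\gamma E^*$. The order $k$ is fixed in all statements about running time.

The *field* on node $i$ of layer $\ell$ is $\partial E/\partial x^\ell_i$. A *sweep* visits the layers in turn and replaces $x^\ell$ by the ranking that sorts its nodes by decreasing current field.

## III. Solving the NMP with Linear Programming

We give each layer a doubly stochastic matrix $X^\ell$ and read its $i$-th row as the distribution of the rank of node $i$. Mean field theory treats the ranks of interacting nodes as independent. We instead let every interaction $I=(i_1,\dots,i_k)$ choose a joint distribution $Z_I$ of its $k$ ranks, subject to having these rows as marginals:

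$$E_{\rm LP}=\min_{X,Z}\ \sum_I A_I\sum_{j_1,\dots,j_k}Z_I(j_1,\dots,j_k)\,j_1\cdots j_k.\tag{2}$$

This is a linear program of polynomial size. Rankings are feasible points, so $E_{\rm LP}\le E^*$.

**Theorem 1.** *Let $\alpha_2=16/\pi^2$, and let $\alpha_k=(e/2)^k$ for $k\ge3$. Every network of order $k$ satisfies*

$$E_{\rm LP}\le E^*\le\alpha_kE_{\rm LP}.$$

*For every $\varepsilon>0$, a deterministic polynomial-time algorithm finds rankings of energy at most $(\alpha_k+\varepsilon)E_{\rm LP}$.*

The algorithm compresses each rank distribution into one score and performs one sweep (Secs. S2 and S5). It also returns $E_{\rm LP}$, which can be used to certify the output of any other method.

No bound based on Eq. (2) alone can beat $3/2$ for $k=2$. Indeed, the all-ones $N\times N$ matrix has $E^*=N^2(N+1)^2/4$, while pairing rank $j$ with rank $N+1-j$ gives $E_{\rm LP}\le N^2(N+1)(N+2)/6$.

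The same circle of ideas explains the Fitness-Complexity algorithm [4]. For $k=2$, let $E_{\rm FC}$ be the infimum of $E(x,y)$ over positive vectors satisfying

$$\prod_{i\in S}x_i\ge|S|!\,,\qquad\prod_{a\in T}y_a\ge|T|!\tag{3}$$

for all sets $S$ of rows and $T$ of columns. This program is convex in $\ln x$ and $\ln y$.

**Proposition.** *Every bipartite network satisfies $E_{\rm FC}\le E^*\le(e^2/4)E_{\rm FC}$, and the constant is best possible.*

Suppose we keep only the two constraints in which $S$ and $T$ are entire layers. The Lagrange conditions then say that $x_i\sum_aA_{ia}y_a$ is independent of $i$ and $y_a\sum_iA_{ia}x_i$ is independent of $a$. Up to normalization, these are the Fitness-Complexity equations. Their logarithmic barriers, for which Ref. [1] lacked an interpretation, thus express the fact that $N$ ranks multiply to $N!$.

## IV. Hardness results

Consider the normalized minimum $\mathcal E(A)=E^*/(\|A\|N_1\cdots N_k)$. With large layers, random rankings cost about $2^{-k}$ in these units. If the $k$ ranks of every interaction could be spread evenly over their range, the cost would fall to roughly $e^{-k}$. Our main theorem says that these two situations cannot be told apart efficiently.

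**Theorem 2.** *There is a constant $C_0$ such that, for every sufficiently large fixed $k$, it is NP-hard to distinguish binary networks of order $k$ with*

$$\mathcal E(A)\le e^{-k}\exp\!\big(C_0k^{5/6}\ln k\big)$$

*from those with*

$$\mathcal E(A)\ge2^{-k}\exp\!\big(-C_0k^{5/6}\big).$$

Let $\gamma_k$ be the infimum of the ratios achieved by deterministic polynomial-time algorithms at order $k$. If P ≠ NP, Theorems 1 and 2 give

$$(e/2)^k\exp\!\big(-O(k^{5/6}\ln k)\big)\le\gamma_k\le(e/2)^k,\qquad\lim_{k\to\infty}\gamma_k^{1/k}=\frac e2 .$$

A separate reduction handles pairwise interactions.

**Theorem 3.** *Consider binary bipartite networks.*

*(a) Computing $E^*$ is NP-hard.*

*(b) Given the cut gap of Refs. [13, 14], stated in Sec. S3 D, there is $\delta>0$ such that approximating $E^*$ within $1+\delta$ is NP-hard.*

Refs. [13, 14] are recent preprints. They are used only in part (b).

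## V. Bounds on the mean field solution

For $k=2$, the saddle point equations of Ref. [1] at inverse temperature $\beta>0$ read

$$\begin{aligned}X_{ij}&=u_i\,e^{-\beta j(A\sigma)_i}\,v_j,&\rho_i&=\sum_jjX_{ij},\\Y_{ab}&=\mu_a\,e^{-\beta b(A^t\rho)_a}\,\nu_b,&\sigma_a&=\sum_bbY_{ab},\end{aligned}\tag{4}$$

where the positive vectors $u,v,\mu,\nu$ make $X$ and $Y$ doubly stochastic. These equations can have several solutions, but all of them obey one bound.

**Theorem 4.** *(a) On every bipartite network, every solution of Eqs. (4) satisfies*

$$E(\rho,\sigma)\le\frac1{\pi-3}\left(E^*+\frac{N\ln N+M\ln M}{\beta}\right).$$

*A sweep turns $(\rho,\sigma)$ into rankings of no larger energy. Moreover, rankings $r,c$ that are each optimal given the other satisfy $E(r,c)\le E^*/(\pi-3)$.*

*(b) For every $\gamma<1/(\pi-3)$ there is a weighted network on which, for all sufficiently large $\beta$, Eqs. (4) have a solution with $E(\rho,\sigma)>\gamma E^*$.*

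The theorem concerns the solutions themselves. It does not say that a given iteration converges, or which solution an annealing schedule selects.

## VI. Conclusions

Nestedness maximization is NP-hard, yet it has constant-factor approximations at every fixed order. Unless P = NP, the best constant grows with the order at the exponential rate $e/2$. The two physical approaches to the bipartite problem also acquire guarantees. The Fitness-Complexity equations are a truncation of a convex program with gap exactly $e^2/4$, and low-temperature mean field solutions have worst-case ratio exactly $1/(\pi-3)$.

The precise threshold for $k=2$ remains open, as does the gap of Eq. (2), which lies between $3/2$ and $16/\pi^2$. Our results concern the energy (1), and we make no claim about other measures of nestedness.

---

# Supplementary Information

## S1. Related Works

### A. Nestedness heuristics

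BINMATNEST [5] is a genetic algorithm for the nestedness temperature. The Fitness-Complexity map [4] is equivalent to Sinkhorn scaling [6], and Ref. [7] optimizes over a one-parameter family of such maps. Their quality as nestedness maximizers has been assessed numerically. We know of no earlier constant-factor guarantee or hardness proof for the energy (1).

### B. Assignment problems

The NMP with $k=2$ is a bilinear assignment problem. In general these admit no constant ratio unless P = NP [8]. The guarantees of Ref. [9] for the minimum QAP assume a triangle inequality, which the matrix of products $ia$ violates.

Eq. (2) is a standard type of linearization, and Lemma 1 is the classical greedy rule on the permutahedron. Our contribution to Theorem 1 is the score (7) and its analysis. The proof of Theorem 4 follows the pattern of Roughgarden's smoothness arguments [15].

### C. Hardness of approximation

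Theorem 2 starts from Håstad's theorem on linear equations [10]. Arranging tests in rows and columns is the idea of the Samorodnitsky–Trevisan graph test [11], and adding the answers of independent games is Chan's direct sum [12].

Those ideas do not by themselves control a ranking, which can lower its energy by varying its local average across the network. We suppress this by letting every layer choose independently among several copies of the test. We then choose shifts that keep the energy of the intended solution low.

## S2. Derivation of the approximation bounds

### A. Sorting

Let $b_1\le\dots\le b_N$. We say that $x$ *dominates* $b$ if, for each $s$, any $s$ entries of $x$ sum to at least $b_1+\dots+b_s$.

**Lemma 1.** *If $x$ dominates $b$ and $h_1\ge\dots\ge h_N\ge0$, then $h\cdot b\le h\cdot x$.*

**Proof.** With $h_{N+1}=0$,

$$h\cdot(x-b)=\sum_{s}(h_s-h_{s+1})\sum_{i\le s}(x_i-b_i)\ge0.\qquad\square\tag{5}$$

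Apply the lemma to one layer at a time. If every $x^\ell$ dominates $\theta\,(1,\dots,N_\ell)$, with $\theta>0$, then a sweep returns rankings of energy at most $\theta^{-k}E(x^1,\dots,x^k)$.

We also use that every integrable concave function $f$ on $(0,1)$ satisfies

$$\frac1s\sum_{j=1}^sf\Big(\frac j{s+1}\Big)\ge\int_0^1f.\tag{6}$$

This is Jensen's inequality, because the $j$-th smallest of $s$ independent uniform variables has mean $j/(s+1)$.

### B. Proof of Theorem 1

**Definition.** A *profile* is a concave nondecreasing function $\psi$ on $(0,\infty)$ with $\kappa:=\int_0^1\psi>0$ and

$$\psi(u_1)+\dots+\psi(u_k)\le k\,(u_1\cdots u_k)^{1/k}\qquad\text{for all }u_1,\dots,u_k>0.$$

Given a profile and an optimal solution of Eq. (2), define the scores

$$x^\ell_i=\max_{1\le s\le N_\ell}\ (s+1)\sum_jX^\ell_{ij}\,\psi\Big(\frac j{s+1}\Big).\tag{7}$$

**Lemma 2.** *Each $x^\ell$ dominates $2\kappa\,(1,\dots,N_\ell)$, and $E(x^1,\dots,x^k)\le E_{\rm LP}$.*

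**Proof.** Let $S$ be a set of $s$ nodes of layer $\ell$. The numbers $\sum_{i\in S}X^\ell_{ij}$ lie in $[0,1]$ and sum over $j$ to $s$. Use this same $s$ in Eq. (7) for every $i\in S$. Monotonicity of $\psi$ and Eq. (6) give

$$\sum_{i\in S}x^\ell_i\ge(s+1)\sum_{j=1}^s\psi\Big(\frac j{s+1}\Big)\ge\kappa\,s(s+1).$$

This is the first claim. In particular, every score is at least $2\kappa$.

Now fix an interaction $I$ and draw $(R_1,\dots,R_k)$ from $Z_I$. Let $t_\ell$ be the maximizing value of $s+1$ for node $i_\ell$. Then $x^\ell_{i_\ell}/t_\ell=\mathbb E\,\psi(R_\ell/t_\ell)$ is positive. The arithmetic–geometric mean inequality, the profile inequality and Jensen's inequality give, in this order,

$$\prod_\ell\frac{x^\ell_{i_\ell}}{t_\ell}\le\Big(\frac1k\,\mathbb E\sum_\ell\psi\Big(\frac{R_\ell}{t_\ell}\Big)\Big)^k\le\Big(\mathbb E\prod_\ell\Big(\frac{R_\ell}{t_\ell}\Big)^{1/k}\Big)^k\le\mathbb E\prod_\ell\frac{R_\ell}{t_\ell}.$$

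The $t_\ell$ cancel. Multiplying by $A_I$ and summing proves the second claim. □

A sweep from the scores therefore has energy at most $(2\kappa)^{-k}E_{\rm LP}$. It remains to exhibit profiles.

For any $k$, take

$$\psi(u)=(2+\ln u)/e.\tag{8}$$

Here $\kappa=1/e$. The profile inequality is $2+\ln g\le eg$ for the geometric mean $g$ of the $u_\ell$. This gives $(e/2)^k$.

For $k=2$, take

$$\psi(u)=\sqrt{u(1-u)}+\arcsin\sqrt u-\frac\pi4\quad(u\le1),\qquad\psi(u)=\frac\pi4\quad(u\ge1).\tag{9}$$

On $(0,1)$ we have $\psi'(u)=\sqrt{(1-u)/u}$, so $\psi$ is concave and nondecreasing. Its integral is $\kappa=\pi/8$.

By monotonicity it suffices to check the profile inequality for $u,v\le1$. The derivative of $2\sqrt{uv}-\psi(u)-\psi(v)$ in $u$ is $(\sqrt v-\sqrt{1-u})/\sqrt u$. The minimum over $u$ is therefore at $u=1-v$, where the expression vanishes. This gives $(4/\pi)^2$. Finite precision is treated in Sec. S5. □

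### C. Proof of the Proposition

Rankings satisfy Eq. (3), so $E_{\rm FC}\le E^*$. Eq. (6) with $f=\ln$ gives $(s!)^{1/s}\ge(s+1)/e$. Any $s$ entries of a feasible vector thus sum to at least $s(s!)^{1/s}\ge s(s+1)/e$. A sweep with $\theta=2/e$ proves the upper bound.

For the all-ones $N\times N$ matrix, the constant vectors with entries $(N!)^{1/N}$ are feasible. Their energy is asymptotic to $N^4/e^2$, whereas $E^*\sim N^4/4$. □

## S3. Derivation of the hardness results

### A. From weighted to binary networks

A *midpoint ranking* is a vector with entries $(r_i-\frac12)/N_\ell$, where $r$ is a ranking. Let $\bar{\mathcal E}(A)$ be the minimum of $E/\|A\|$ over midpoint rankings.

**Lemma 3.** *Given $A$ and $0<\varepsilon<1/2$, one can construct a binary network $A'$ of the same order with $|\mathcal E(A')-\bar{\mathcal E}(A)|=O_k(\varepsilon)$, in time polynomial in $1/\varepsilon$ and the size of $A$.*

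**Proof.** Let $T=N_1\cdots N_k$ and $a_I=\lceil TA_I/(\varepsilon\|A\|)\rceil$. The normalized arrays $a$ and $A$ are within $\varepsilon$ in total variation, so $|\bar{\mathcal E}(a)-\bar{\mathcal E}(A)|\le\varepsilon$.

Choose a polynomially bounded prime $P$ exceeding $\varepsilon^{-2}$ and all $a_I$. Replace each node $i$ by a *cloud* of nodes $(i,z)$, with $z\in\mathbb F_P^3$. Include the interaction $((i_1,z_1),\dots,(i_k,z_k))$ in $A'$ exactly when $\langle z_1,z_2\rangle\in\{1,\dots,a_I\}$.

For $t\ne0$, the matrix $(e^{2\pi\mathrm i\,t\langle z,z'\rangle/P})$ is $P^{3/2}$ times a unitary matrix. Fourier expansion of an indicator therefore gives, for $f,g:\mathbb F_P^3\to[0,1]$ and $y\in\mathbb F_P$,

$$\Big|\mathbb E\,\mathbf 1[\langle z,z'\rangle=y]\,f(z)g(z')-P^{-1}\,\mathbb Ef\,\mathbb Eg\Big|\le P^{-3/2}.$$

Let $f^\ell$ be vectors with entries in $[0,1]$ on the new layers, and let $\bar f^\ell$ be their cloud averages. Summing the last bound gives

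$$\big|P^{1-3k}E_{A'}(f^1,\dots,f^k)-E_a(\bar f^1,\dots,\bar f^k)\big|\le\varepsilon\|a\|.$$

Taking all $f^\ell=1$ shows that $P^{1-3k}\|A'\|$ lies within a factor $1\pm\varepsilon$ of $\|a\|$.

If $f^\ell$ is a midpoint ranking, any $s$ entries of $\bar f^\ell$ sum to at least $s^2/(2N_\ell)$. So $\bar f^\ell$ dominates the midpoint ranks of the original layer, and Lemma 1 gives $E_a(\bar f^1,\dots,\bar f^k)\ge\|a\|\bar{\mathcal E}(a)$. Equality is attained by ranking whole clouds consecutively in an optimal order.

Thus $|\bar{\mathcal E}(A')-\bar{\mathcal E}(a)|=O(\varepsilon)$. Finally, $|\mathcal E(A')-\bar{\mathcal E}(A')|\le k/P^3$. □

### B. Linear equations

We use the following theorem of Håstad [10]. Consider systems of equations over $\mathbb F_2$, each in exactly three distinct variables. For every $\eta>0$, it is NP-hard to distinguish systems in which a fraction $1-\eta$ of the equations can be satisfied (YES) from those in which at most $\frac12+\eta$ can be satisfied (NO).

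**Lemma 4.** *Fix $d$ and let $G=\mathbb F_2^d$. From such a system one can construct in polynomial time a set $\Omega$ and a distribution $\mathcal D$ of quadruples $(u,v,w,b)\in\Omega^3\times G$ with these properties.*

1. *Each of $u,v,w$ is uniform on $\Omega$.*
2. *In the YES case, some $x:\Omega\to G$ satisfies $x(u)+x(v)+x(w)=b$ with probability at least $1-d\eta$.*
3. *In the NO case, every nontrivial character $\chi$ of $G$ and all $F_1,F_2,F_3:\Omega\to[-1,1]$ satisfy $|\mathbb E\,\chi(b)F_1(u)F_2(v)F_3(w)|\le9\eta$.*

**Proof.** First let $d=1$, and let $\Omega$ be the set of occurrences of variables in equations. Pick a uniform equation, with right side $b$, and order its variables at random. Replace each variable by an independent uniform occurrence of it. Properties 1 and 2 are immediate.

For property 3, average each $F_i$ over the occurrences of each variable. The expectation becomes a symmetric trilinear form $\Lambda$ on functions of the variables.

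Given $F$ with values in $[-1,1]$, assign the variables $y$ independently so that $\mathbb E(-1)^{x(y)}=F(y)$. The expected satisfied fraction is $\frac12+\frac12\Lambda(F,F,F)$. Applying this to $\pm F$ gives $|\Lambda(F,F,F)|\le2\eta$. With $F_\xi=\sum_i\xi_iF_i$, polarization gives

$$|\Lambda(F_1,F_2,F_3)|=\frac1{48}\Big|\sum_{\xi\in\{\pm1\}^3}\xi_1\xi_2\xi_3\,\Lambda(F_\xi,F_\xi,F_\xi)\Big|\le\frac{8\cdot27\cdot2\eta}{48}=9\eta.$$

For general $d$, take tuples of $d$ independent draws. To obtain property 3, condition on all draws except one on which $\chi$ is nontrivial. □

### C. Proof of Theorem 2

Set

$$n=\lceil k^{1/2}\rceil,\qquad m=\lceil k^{1/6}\rceil,\qquad\lambda=k^{-1/6},\qquad q=|G|=2^d\in[k,2k).$$

Fix a bijection $\zeta:G\to\{1/q,2/q,\dots,1\}$. Identify the $k$ layers with distinct cells $p=(i,j)$ of an $n\times n$ grid. Products over $p$ range over these $k$ cells.

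**Choice of shifts.** Let $\tau$ assign an index $\tau_p\in\{1,\dots,m\}$ to each layer. We claim that there are shifts $z_p(\tau)\in G$ such that

$$\prod_{p=(i,j)}\zeta\big(z_p(\tau)+g^{\tau_p}_i+h^{\tau_p}_j\big)\le\exp\!\big(-k+O(k^{5/6}\ln k)\big)\tag{10}$$

simultaneously for all arrays $(g^t_i),(h^t_j)\in G^{m\times n}$.

Choose the shifts independently and uniformly. Raise the left side of Eq. (10) to the power $\lambda$ and sum over the $q^{2mn}$ pairs of arrays. The expected sum is $q^{2mn}\theta^k$, where

$$\theta=\frac1q\sum_{y=1}^q\Big(\frac yq\Big)^\lambda\le\frac{(1+1/q)^{1+\lambda}}{1+\lambda}.$$

For some choice of shifts the sum, and hence each term, is at most this expectation. Since $\ln(1+\lambda)\ge\lambda-\lambda^2/2$, the logarithm of the left side of Eq. (10) is then at most

$$\frac{2mn\ln q}\lambda+\frac{2k}{q\lambda}-k+\frac{k\lambda}2 .$$

This proves the claim. The shifts depend only on $k$ and $\tau$, so they can be built into the reduction.

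**The network.** Every layer has node set $V=\Omega^{2n-1}\times G$. The weight of an interaction is its probability in the following experiment.

1. For every copy $t\in\{1,\dots,m\}$ and every cell $p$ of the whole grid, draw $(u^t_p,v^t_p,w^t_p,b^t_p)$ independently from $\mathcal D$.
2. For each layer $p=(i,j)$ and each $t$, form
$$Q^t_p=\Big(w^t_p,\ (u^t_{(i,j')})_{j'\ne j},\ (v^t_{(i',j)})_{i'\ne i}\Big).$$
3. Choose the indices $\tau_p$ independently and uniformly.
4. In layer $p$, select the node $\big(Q^{\tau_p}_p,\ b^{\tau_p}_p+z_p(\tau)\big)$.

For fixed $k$ the weights are computable in polynomial time, and $\|A\|=1$. The entries of $Q^t_p$ come from different draws. Hence $Q^1_p,\dots,Q^m_p$ are independent and uniform on $\Omega^{2n-1}$.

**YES case.** Label a node $(Q,y)$ by $y$ plus the sum of $x$ over the entries of $Q$. Each label is carried by exactly $|V|/q$ nodes. Rank the nodes by increasing $\zeta$ of their label, so that a node's midpoint rank is at most this value of $\zeta$.

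With probability at least $1-mn^2d\eta$, every draw satisfies $b+x(w)=x(u)+x(v)$. In that event the node selected in layer $p=(i,j)$ has label $z_p(\tau)+g_i^{\tau_p}+h_j^{\tau_p}$, where

$$g^t_i=\sum_{j'=1}^nx(u^t_{(i,j')}),\qquad h^t_j=\sum_{i'=1}^nx(v^t_{(i',j)}).$$

Eq. (10) now gives

$$\bar{\mathcal E}(A)\le\exp\!\big(-k+O(k^{5/6}\ln k)\big)+mn^2d\eta.\tag{11}$$

**NO case.** Let $\phi_p$ be arbitrary midpoint rankings. Expand them in characters of $G$:

$$\phi_p(Q,y)=\sum_\chi\hat\phi_p(Q,\chi)\,\chi(y).$$

The coefficients are real and lie in $[-1,1]$. The energy is a sum of $q^k$ terms, one for each choice of characters $(\chi_p)$.

Consider a term in which some $\chi_p$ is nontrivial. Condition on $\tau$ and on all draws except the draw $(u,v,w,b)$ in copy $\tau_p$ and cell $p$. The factor of layer $p$ is then $\chi_p(b)$ times a function of $w$. Any other layer depends on this draw only through $u$, only through $v$, or not at all, because it cannot share both its row and its column with $p$. By Lemma 4, the term has absolute value at most $9\eta$.

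It remains to bound the term in which all characters are trivial. Let $\bar\phi_p(Q)$ be the average of $\phi_p(Q,y)$ over $y$. Since the $\tau_p$ are independent, this term equals

$$\mathbb E\prod_pS_p,\qquad S_p=\frac1m\sum_{t=1}^m\bar\phi_p(Q^t_p).$$

By Jensen's inequality it is at least $\exp\sum_p\mathbb E\ln S_p$.

Take a uniform node $(Q,y)$ and add to its midpoint rank an independent uniform variable on $[-\frac1{2|V|},\frac1{2|V|}]$. The result $U$ is uniform on $[0,1]$, and $\mathbb E[U\mid Q]=\bar\phi_p(Q)$. Conditional Jensen therefore gives $\mathbb E\ln S_p\ge\mathbb E\ln\bar U$, where $\bar U$ is the mean of $m$ independent uniform variables.

The inequality $\tanh(t/2)\le t/2$ is equivalent to $(1-e^{-t})/t\le(1+t/2)^{-1}$ for $t>0$. Thus

$$\mathbb E\,\frac1{\bar U}=m\int_0^\infty\Big(\frac{1-e^{-t}}t\Big)^mdt\le\frac{2m}{m-1}.$$

Using $\ln y\ge1-1/y$, we obtain $\mathbb E\ln(2\bar U)\ge-1/(m-1)$. Hence

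$$\bar{\mathcal E}(A)\ge2^{-k}e^{-k/(m-1)}-9\eta q^k.\tag{12}$$

Choose $\eta$, and the precision in Lemma 3, to be sufficiently small constants depending on $k$. Eqs. (11) and (12) then give the two cases of Theorem 2. □

### D. Proof of Theorem 3

For a symmetric $\nu\times\nu$ matrix $W$, put $\operatorname{val}(W)=\max_{u,v\in[-1,1]^\nu}u^tWv$. If $W$ is positive semidefinite, Cauchy–Schwarz and convexity show that this equals $\max_{u\in\{\pm1\}^\nu}u^tWu$.

**Lemma 5.** *Let $W$ be rational and symmetric. Let $C\ge1$ be an integer with $\sum_{i,j}|W_{ij}|\le C$ and $W_{ij}\ge-C/\nu^2$ for all $i,j$. In time polynomial in $C$ and the size of $W$, one can construct a bipartite network $A$ with*

$$0\le192C^3\,\bar{\mathcal E}(A)-48C^3+\tfrac14\operatorname{val}(W)\le\tfrac14 .$$

**Proof.** Replace index $i$ by a cloud of $n_i=1+\lfloor(\nu/C)\sum_j|W_{ij}|\rfloor$ indices. The clouds contain at most $2\nu$ indices in total.

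Spread $W_{ij}$ evenly over the corresponding $n_i\times n_j$ block, and pad with zeros to size $N=8C\nu$. The resulting matrix $\widetilde W$ has entries at least $-C/\nu^2$. Its absolute row and column sums are at most $C/\nu$.

Let $J$ be the all-ones matrix and $\Pi=\mathrm{Id}-J/N$. Define

$$A=\frac{3C}{\nu^2}J+\Pi\widetilde W\Pi .$$

The entries of the second term are at least $-C/\nu^2-2C/(\nu N)-C/N^2$. So $A\ge0$, and $\|A\|=192C^3$.

Write two midpoint rankings as $(\mathbf 1+u)/2$ and $(\mathbf 1+v)/2$. Their energy is exactly $48C^3+\frac14\bar u^tW\bar v$, where the cloud averages $\bar u,\bar v$ lie in $[-1,1]^\nu$. This proves the lower bound.

Conversely, take sign vectors at which the bilinear form equals $-\operatorname{val}(W)$. Place each cloud at the start or the end of its ranking according to its sign. Every cloud average is then within $4\nu/N=1/(2C)$ of that sign. The form changes by at most 1, which proves the upper bound. □

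**Part (a).** Let $W$ be the Laplacian of a simple graph on $\nu$ vertices, and take $C=2\nu^2$. Then $\operatorname{val}(W)/4$ is the size of a maximum cut, which is NP-hard to compute [16]. By Lemma 5, this integer is determined by $\bar{\mathcal E}(A)$ to precision $10^{-3}C^{-3}$. Lemma 3 provides that precision from $E^*$ of a binary network of polynomial size.

**Part (b).** We use Lemma 3 of Bonnet [13], which is derived from Ref. [14].

> Let $\eta_0=1/40000$. For each fixed integer $h\ge1$ there are a constant $w_0$ and a polynomial-time map from 3-CNF formulas to graphs on $\nu\ge2$ vertices, with nonnegative rational edge weights of total $w\le w_0$. If the formula is satisfiable, some cut of weight at most 1 has at least $\eta_0\nu$ vertices on each side. Otherwise every set of $p\nu$ vertices has cut weight at least $hp(1-p)$.

Take $h=4/\eta_0$, and define the positive semidefinite matrix $W$ by

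$$u^tWu=\sum_{\{i,j\}}w_{ij}(u_i+u_j)^2+\frac h\nu\Big(\sum_iu_i^2-\frac1\nu\Big(\sum_iu_i\Big)^2\Big).$$

Lemma 5 applies with the constant $C=\lceil4w_0+2h\rceil$. For the sign vector of a set $S$ of $p\nu$ vertices,

$$\tfrac14u^tWu=w-\operatorname{cut}(S)+hp(1-p).$$

So $\operatorname{val}(W)/4$ is at least $w+2$ in the satisfiable case and at most $w$ otherwise. Since $w$ is known, Lemmas 5 and 3 give a constant additive gap in $\mathcal E$ for binary networks. Since $\mathcal E\le1$, it is also a constant multiplicative gap. □

## S4. Derivation of the mean field bounds

### A. Proof of Theorem 4(a)

**Lemma 6.** *If $\rho$ and $\sigma$ are convex combinations of rankings, then*

$$E^*+E(\rho,\sigma)\ge\Big(\frac\pi2-1\Big)\Big[\min_rE(r,\sigma)+\min_cE(\rho,c)\Big].$$

**Proof.** Define $H(x,y)=\sqrt{y^2+2xy}-y$ for $x,y>0$. For positive numbers $x,y,x',y'$, Cauchy–Schwarz gives

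$$x'\sqrt{y^2+2xy}+x\sqrt{y'^2+2x'y'}\le(x+y)(x'+y').$$

Equivalently, $x'H(x,y)+xH(x',y')\le xx'+yy'$.

Let $r^*,c^*$ be optimal. Substitute $(x,y,x',y')=(\rho_i,r_i^*,\sigma_a,c_a^*)$, multiply by $A_{ia}$ and sum:

$$E^*+E(\rho,\sigma)\ge\sum_i(A\sigma)_i\,H(\rho_i,r^*_i)+\sum_a(A^t\rho)_a\,H(\sigma_a,c^*_a).$$

By Lemma 1 and symmetry, it suffices to show that $(H(\rho_i,r_i^*))_i$ dominates $(\frac\pi2-1)(1,\dots,N)$. Since $H$ is concave in its first argument, we may assume that $\rho$ is a ranking.

The function $H$ increases in both arguments, and $\partial_xH=(1+2x/y)^{-1/2}$ increases with $y$. A sum over $s$ indices is therefore smallest when both arguments run through $1,\dots,s$, in opposite orders. With the concave function $f(t)=\sqrt{1-t^2}-1+t$, Eq. (6) bounds that sum by

$$\sum_{j=1}^sH(j,s+1-j)=(s+1)\sum_{j=1}^sf\Big(\frac j{s+1}\Big)\ge\Big(\frac\pi2-1\Big)\frac{s(s+1)}2.\qquad\square$$

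If two rankings are each optimal given the other, the lemma reads $E^*+E\ge(\pi-2)E$. This is the last assertion of part (a).

At finite $\beta$, let $X_{ij}=u_ie^{-\beta jh_i}v_j$ be doubly stochastic, with mean ranks $\rho$. For every ranking $r$,

$$\beta\,h\cdot(\rho-r)=\sum_i\ln X_{ir_i}-\sum_{i,j}X_{ij}\ln X_{ij}\le N\ln N,\tag{13}$$

because the contributions of $u$ and $v$ cancel.

For a solution of Eqs. (4), take $h=A\sigma$. Then $\min_rE(r,\sigma)\ge E(\rho,\sigma)-N\ln N/\beta$, and similarly for the columns. By Birkhoff's theorem, $\rho$ and $\sigma$ are convex combinations of rankings. Lemma 6 and $\pi/2-1<1$ now give the stated bound. The assertion about a sweep is Lemma 1 with $\theta=1$. □

### B. Proof of Theorem 4(b)

Take $M=N$ and a probability distribution $p_j\propto j(1-\varepsilon j)$ on $\{1,\dots,N\}$, with small rational $\varepsilon>0$. Let $F^{-1}$ be its quantile function and let $T$ be uniform on $(0,1)$. Put

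$$R=F^{-1}(T),\qquad R'=F^{-1}(1-T),\qquad A_{ia}=\frac{\Pr(R=i,\ R'=a)}{ia}.$$

The identity rankings have energy 1. Their fields in both layers are $p_j/j$, which strictly decrease with $j$.

Reversing both rankings gives

$$E^*\le\mathbb E\,\frac{(N+1-R)(N+1-R')}{RR'}.$$

Let $\varepsilon\to0$, and then $N\to\infty$. At $\varepsilon=0$ we have $F(j)=j(j+1)/(N(N+1))$. So $R/N\to\sqrt T$ and $R'/N\to\sqrt{1-T}$, and the integrand is at most $2/\sqrt{T(1-T)}$. By dominated convergence the right side tends to

$$\int_0^1\Big(\frac1{\sqrt t}-1\Big)\Big(\frac1{\sqrt{1-t}}-1\Big)dt=\pi-3.$$

We can therefore fix $N$ and $\varepsilon$ with $\gamma E^*<1$.

Consider pairs $(\rho,\sigma)$ of convex combinations of rankings. Among them, choose a compact convex neighborhood $B$ of the identity pair on which both fields remain strictly decreasing and $E(\rho,\sigma)>\gamma E^*$.

By Sinkhorn's theorem on positive matrices, Eqs. (4) define a continuous map from $(\rho,\sigma)$ to new mean ranks $(\rho',\sigma')$. On $B$, the gaps between consecutive fields are bounded below. Eqs. (5) and (13) then show that each partial sum $\sum_{i\le s}(\rho'_i-i)$ is nonnegative and $O(1/\beta)$, uniformly on $B$. The same holds for $\sigma'$.

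For large $\beta$ the map thus sends $B$ into itself. Brouwer's theorem gives a solution of Eqs. (4) in $B$. □

## S5. Algorithm

The algorithm of Theorem 1 has four steps.

1. Solve the linear program (2).
2. Compute the scores (7), using profile (9) if $k=2$ and profile (8) otherwise.
3. Round the scores upward to rationals, with relative error at most $\varepsilon'$.
4. Perform one sweep, and return the rankings together with $E_{\rm LP}$.

All scores are at least $2\kappa$, so steps 2 and 3 need only polynomial precision. Rounding upward preserves domination and multiplies the energy by at most $(1+\varepsilon')^k$. Choosing $\varepsilon'$ so that $(1+\varepsilon')^k\alpha_k\le\alpha_k+\varepsilon$ completes the proof of Theorem 1.
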